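\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Jup}{\hat J^{+}_{\Q,\W}}
\newcommand{\Jlo}{\hat J^{-}_{\Q,\W}}
\newcommand{\Fup}{\hat F^{+}_{\Q}}
\newcommand{\Flo}{\hat F^{-}_{\Q}}

\title{Primal and Dual Bounds in Off-policy Evaluation:\\ A Proof by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation (OPE) asks for the value of a policy when the available data was produced by other policies. Feng, Tang, Zhang and Liu (2021) constructed two non-asymptotic confidence intervals for this value: a primal one over Q-functions and a dual one indexed by a weight function. Their main theorem says that every dual interval contains the primal one, and that the optimized endpoints agree under convexity and strict feasibility. We give a short, self-contained proof for general normed spaces of weights and general convex classes of Q-functions. It minimizes one sum of squares, and uses no multiplier rule, minimax theorem or separation theorem. We also prove the accompanying concentration inequality in a few lines, with the original constants. The whole confidence guarantee then rests on elementary analysis and probability.
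\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) lets one assess a policy before running it. An error bar for such an assessment should hold at the actual sample size. This is difficult when the horizon is infinite, the behavior policies are unknown and the transitions are dependent.

\citet{ftzl} obtained such error bars. Their primal interval is spanned by the values of all candidate Q-functions with a small Bellman loss. Their main theorem (in their Section~6.2; Theorem~\ref{thm:main} below) replaces it by dual intervals, which are valid for every weight function and lose nothing once the weight is optimized. A martingale inequality determines how small the loss should be.

The substantial part of the theorem is that nothing is lost. The original proof refers this point to Slater's condition, and a complete version of that argument has two stages. Slater's theorem first supplies a scalar multiplier for the loss constraint. The loss is itself a supremum over weights, so a minimax theorem is then needed to make the weight independent of the Q-function. That exchange needs some preparation, since neither class is assumed compact.

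In this work, we replace both stages by one step. Each candidate Q-function imposes an inequality on the weight, and any one of these inequalities is easy to satisfy. Given finitely many of them, we minimize the sum of their squared violations. If a violation remained, we could average the candidates in proportion to their violations. Moving toward a weight that suits this average would then decrease the sum. Hence every finite system is solvable, and compactness in dimension at most $n$ finishes the proof.

The sum of squares is a classical device from game theory, credited in Section~\ref{sec:related}. Our contribution is to use it directly on the dual bound, where it makes the scalar multiplier and the subsequent exchange unnecessary. We also remove the other result quoted in the original argument, Pinelis's inequality, by shortening a recent proof of it.

\paragraph{Outline}
Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:losses} recalls the two losses behind the bounds. The concentration inequality is stated in Section~\ref{sec:conc} and the main theorem in Section~\ref{sec:main}. Their complete proofs are in the Appendix.

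\section{Background and Problem Setting}\label{sec:setting}

We work in a Markov decision process with state-action space $\X$, discount factor $\gamma\in(0,1)$ and a known target policy $\pi$. From a pair $x=(s,a)$, the unknown environment produces a reward $r$ and a state $s'$. We append a freshly drawn action $a'\sim\pi(\cdot\mid s')$, put $x'=(s',a')$ and $y=(x',r)$, and write $\mathsf P_\pi(\cdot\mid x)$ for the law of $y$. The initial pair has a known law $\mathsf D_{\pi,0}$. The Q-function and the value of $\pi$ are
\[
q_*(x)=\E_\pi\Big[\sum_{t\ge0}\gamma^t r_t\;\Big|\;x_0=x\Big],
\qquad J_*=J(q_*),
\qquad\text{where } J(q):=\E_{x\sim\mathsf D_{\pi,0}}[q(x)].
\]

\begin{ass}[\textbf{Data Assumption}]\label{ass:data}
The data is $(x_i,y_i)_{i=1}^n$. Conditionally on $\mathcal F_i:=\sigma\big((x_j,y_j)_{j<i},\,x_i\big)$, the law of $y_i$ is $\mathsf P_\pi(\cdot\mid x_i)$.
\end{ass}

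This is the assumption of \citet{ftzl}, written with the appended actions. It lets $x_i$ depend on the past in any way.

\paragraph{Goal}
\emph{For $\delta\in(0,1)$, compute from the data an interval that covers $J_*$ with probability at least $1-\delta$.}

\paragraph{Notation}
We write $t_+=\max(t,0)$, and $|\cdot|$ for the Euclidean norm. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Functions under expectations are taken to be measurable and integrable. Dependence on the data is left out of the notation.

\section{Related Work}\label{sec:related}

\paragraph{Interval Estimation in Infinite-Horizon OPE}
Estimation through stationary importance weights is due to \citet{liu}, and the kernel Bellman loss to \citet{fll}. \citet{frtl} introduced the primal interval. \citet{jh} studied minimax intervals, mainly at the population level, and identified their two forms for compact convex classes. The statements of Theorems~\ref{thm:conc} and~\ref{thm:main} and of Corollary~\ref{cor:ci} all belong to \citet{ftzl}. We know of no later proof of their main theorem.

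\paragraph{Elementary Minimax Arguments}
The principle behind our proof is a theorem of the alternative for convex inequalities \citep{bks,fgh}, which we prove in the form needed. Passing from finite to infinite systems by compactness is standard in that literature. Squared positive parts were used as a potential by \citet{bvn} and \citet{nik}, and our descent step has the geometry of Blackwell's approachability argument \citep{bla}.

The closest argument is Nikaid\^o's, as simplified by \citet{cal}. It finds a saddle point on a product of compact convex sets by minimizing a double integral over both variables. We minimize a finite sum over the weight alone. Strict feasibility guarantees a minimizer, and the class of Q-functions needs no topology.

\paragraph{Martingales in Hilbert Space}
The tail bound used by \citet{ftzl}, and the use of $\cosh\norm{\cdot}$ to prove it, are due to \citet{pin92,pin94}. \citet[Lemma~6]{js} prove a one-step comparison for a wider class of functions by means of an affine majorant. They work in the plane, reduce from a disk to its boundary, and compute a derivative there. Appendix~\ref{app:conc} is a shortened form of their argument for $\cosh$. Working with the squared norm, we replace those steps by the convexity of $\cosh\sqrt t$. The same convexity is used for independent symmetric summands by \citet[Lemma~C.1]{cl}.

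\section{Two Dual Losses}\label{sec:losses}

Let $\Q$ be a set of real functions on $\X$, the candidates for $q_*$. Let $\HH$ be a normed space of real functions on $\X$, the weights, with unit ball $\W$.

\subsection{The Loss of a Q-Function}
The empirical and expected Bellman residuals are
\[
\hat{\mathbf R}q(x,y)=q(x)-\gamma q(x')-r,
\qquad
\mathbf Rq(x)=\E_{y\sim\mathsf P_\pi(\cdot\mid x)}[\hat{\mathbf R}q(x,y)],
\]
and the Bellman equation reads $\mathbf Rq_*=0$. The functional Bellman loss is
\[
L_\W(q)=\sup_{\omega\in\W}\ell_q(\omega),
\qquad\text{where }
\ell_q(\omega):=\frac1n\sum_{i=1}^n\omega(x_i)\,\hat{\mathbf R}q(x_i,y_i).
\]
Here $\ell_q(\omega)$ is affine in $q$ and linear in $\omega$, and $L_\W(q)$ is the operator norm of $\ell_q$. As in \citet[Section~4.1]{ftzl}, the loss is understood to be finite on $\Q$. This is automatic when point evaluations are bounded on $\HH$, as in any reproducing kernel Hilbert space (RKHS). Appendix~\ref{app:finite} shows that the main theorem would be false without this convention.

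\subsection{The Loss of a Weight Function}
A weight $\omega$ gives the estimate $\hat J_\omega=\frac1n\sum_i\omega(x_i)r_i$ of $J_*$. Its loss against $\Q$ is
\[
I_\Q(\omega)=\sup_{q\in\Q}\Big\{J(q)+\frac1n\sum_{i=1}^n\omega(x_i)\big(\gamma q(x_i')-q(x_i)\big)\Big\}.
\]
The expression in braces is linear in $q$, and adding $\hat J_\omega$ to it gives $J(q)-\ell_q(\omega)$. With $-\Q=\{-q:q\in\Q\}$, we therefore have
\begin{equation}\label{eq:id}
\hat J_\omega+I_\Q(\omega)=\sup_{q\in\Q}\{J(q)-\ell_q(\omega)\},
\qquad
\hat J_\omega-I_{-\Q}(\omega)=\inf_{q\in\Q}\{J(q)-\ell_q(\omega)\}.
\end{equation}

\section{Concentration of the Kernel Bellman Loss}\label{sec:conc}

Let $\K$ be the unit ball of the RKHS of a fixed positive definite kernel $k$. The reproducing property gives the first formula below, and the second defines the semi-expected loss:
\[
L_\K(q)=\Big\lVert\frac1n\sum_{i=1}^n\hat{\mathbf R}q(x_i,y_i)\,k(x_i,\cdot)\Big\rVert,
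\qquad
L^*_\K(q):=\Big\lVert\frac1n\sum_{i=1}^n\mathbf Rq(x_i)\,k(x_i,\cdot)\Big\rVert.
\]

\begin{thm}\label{thm:conc}
Fix $q$ with $c_{q,k}:=\sup_{x,y}\big(\hat{\mathbf R}q(x,y)-\mathbf Rq(x)\big)^2k(x,x)<\infty$, and let $\delta\in(0,1)$. If Assumption~\ref{ass:data} holds, then with probability at least $1-\delta$,
\[
|L_\K(q)-L^*_\K(q)|\le\sqrt{\frac{2c_{q,k}\log(2/\delta)}{n}}.
\]
For $q=q_*$ the left side is $L_\K(q_*)$.
\end{thm}

The proof, in Appendix~\ref{app:conc}, has the shape of the scalar Azuma--Hoeffding argument. At each step, a convex function of one real variable is bounded by its chord.

\section{Primal and Dual Confidence Bounds}\label{sec:main}

\subsection{The Primal Bound}
Fix a threshold $\eps>0$, and call $q\in\Q$ \emph{feasible} if $L_\W(q)\le\eps$. The primal endpoints are
\[
\Jup=\sup\{J(q): q\text{ feasible}\},
\qquad
\Jlo=\inf\{J(q): q\text{ feasible}\}.
\]
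The oracle endpoints $\hat J^\pm_{\Q,*}$ are defined in the same way, over those $q\in\Q$ whose $n$ empirical residuals equal those of $q_*$.

\subsection{The Dual Bound}
For $\omega\in\HH$, the dual endpoints are
\[
\Fup(\omega)=\hat J_\omega+I_\Q(\omega)+\eps\norm\omega,
\qquad
\Flo(\omega)=\hat J_\omega-I_{-\Q}(\omega)-\eps\norm\omega.
\]

\begin{thm}[\textbf{Main Theorem}]\label{thm:main}
The following hold for every dataset.
\begin{enumerate}
\item[(i)] For every $\omega\in\HH$, we have $\big[\Jlo,\,\Jup\big]\subseteq\big[\Flo(\omega),\,\Fup(\omega)\big]$.
\item[(ii)] If $\Q$ is convex and some $q_0\in\Q$ has $L_\W(q_0)<\eps$, then
\[
\Jup=\inf_{\omega\in\HH}\Fup(\omega),
\qquad
\Jlo=\sup_{\omega\in\HH}\Flo(\omega).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. The class $\Q$ need not be closed or bounded, and $\HH$ need not be complete or reflexive. The two hypotheses of (ii) have separate roles: convexity lets us average candidates, and $q_0$ keeps the weights bounded.

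\begin{cor}\label{cor:ci}
Suppose that $L_\W(q_*)\le\eps$ with probability at least $1-\delta$. On that event, simultaneously for all $\Q$ and all $\omega_-,\omega_+\in\HH$,
\[
\big[\hat J^-_{\Q,*},\,\hat J^+_{\Q,*}\big]\subseteq\big[\Jlo,\,\Jup\big]\subseteq\big[\Flo(\omega_-),\,\Fup(\omega_+)\big],
\]
and these intervals contain $J_*$ whenever $q_*\in\Q$. Under Assumption~\ref{ass:data}, the hypothesis holds for $\W=\K$ and $\eps\ge\sqrt{2c_{q_*,k}\log(2/\delta)/n}$.
\end{cor}

Indeed, a candidate with the same empirical residuals as $q_*$ has the same loss, so it is feasible on this event. The rest follows from Theorems~\ref{thm:main}(i) and~\ref{thm:conc}. In particular, $\Q$ and $\omega_\pm$ may be chosen after seeing the data.

\section{Conclusion and Future Directions}

The primal-dual theorem of \citet{ftzl} follows from one least-squares minimization, and their threshold from one chord inequality. Our descent step suggests an iteration for the weight. It would be useful to know whether that iteration is efficient for the RKHS balls used in practice.

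\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of the Main Theorem (Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}[Proof of (i)]
A feasible $q$ has $|\ell_q(\omega)|\le\eps\norm\omega$. By Eq.~\eqref{eq:id}, this gives $\Flo(\omega)\le J(q)\le\Fup(\omega)$.
\end{proof}

\begin{proof}[Proof of (ii)]
We may assume that $\dim\HH\le n$. Indeed, the subspace $N=\bigcap_{q\in\Q}\ker\ell_q$ is closed, since each $\ell_q$ is bounded. It contains every $\omega$ vanishing at $x_1,\dots,x_n$, so its codimension is at most $n$. Passing to $\HH/N$, with the norm $\inf_{\nu\in N}\norm{\omega+\nu}$, preserves the operator norms $L_\W(q)$. By Eq.~\eqref{eq:id}, it also preserves $\inf\Fup$ and $\sup\Flo$.

We have $\Jup\ge J(q_0)$, and (i) settles the case $\Jup=+\infty$. So let $\Jup$ be finite, and put
\[
g_q(\omega)=J(q)-\ell_q(\omega)+\eps\norm\omega-\Jup.
\]
This is affine in $q$, and convex and continuous in $\omega$. By (i) and Eq.~\eqref{eq:id}, it suffices to find one $\omega$ with $g_q(\omega)\le0$ for all $q\in\Q$.

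\emph{One inequality.}
For each $q\in\Q$, some $\omega$ has $g_q(\omega)\le0$. If $q$ is feasible, take $\omega=0$. Otherwise $\ell_q(h)>\eps\norm h$ for some $h$, and a large multiple of $h$ works.

\emph{Finitely many inequalities.}
Take $q_1,\dots,q_m\in\Q$ together with $q_0$. Since $L_\W(q_0)<\eps$, we have $g_{q_0}(\omega)\to\infty$ as $\norm\omega\to\infty$. Therefore
\[
\Phi(\omega)=\sum_{j=0}^m\big(g_{q_j}(\omega)_+\big)^2
\]
has a minimizer $\hat\omega$. Put $p_j=g_{q_j}(\hat\omega)_+$ and suppose that $p\ne0$. The average $\bar q=\sum_jp_jq_j/\sum_jp_j$ lies in $\Q$, so $g_{\bar q}(\omega)\le0$ for some $\omega$. With $v_j=g_{q_j}(\omega)$, this says that $p\cdot v\le0$. For $s\in(0,1)$, convexity gives $g_{q_j}((1-s)\hat\omega+s\omega)\le(1-s)p_j+sv_j$. As $a\le b$ implies $(a_+)^2\le b^2$,
\[
\Phi\big((1-s)\hat\omega+s\omega\big)\le|(1-s)p+sv|^2\le(1-s)^2|p|^2+s^2|v|^2.
\]
For small $s$ this is less than $|p|^2=\Phi(\hat\omega)$, a contradiction. Hence $g_{q_j}(\hat\omega)\le0$ for every $j$.

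\emph{All inequalities.}
The closed sets $\{g_q\le0\}$, $q\in\Q$, thus have the finite intersection property. The set $\{g_{q_0}\le0\}$ is bounded, hence compact. So all these sets have a common point, as required.

For the lower endpoint, repeat the argument with $-J$ in place of $J$. By Eq.~\eqref{eq:id}, this replaces $\Jup$ by $-\Jlo$ and $\Fup(\omega)$ by $-\Flo(-\omega)$.
\end{proof}

\section{Proof of the Concentration Inequality (Theorem~\ref{thm:conc})}\label{app:conc}

\begin{proof}
Write $c=c_{q,k}$ and $\xi_i=\hat{\mathbf R}q(x_i,y_i)-\mathbf Rq(x_i)$, so that $\E[\xi_i\mid\mathcal F_i]=0$. For $\lambda>0$, let $S_i=\lambda\sum_{j\le i}\xi_jk(x_j,\cdot)$, with $S_0=0$. The triangle inequality gives
\[
|L_\K(q)-L^*_\K(q)|\le\norm{S_n}/(\lambda n).
\]
If $c=0$ then $S_n=0$, so assume that $c>0$.

Fix $i$, and put $a=\norm{S_{i-1}}$ and $b=\lambda\sqrt c$. Since $\norm{S_i-S_{i-1}}\le b$, expanding the square gives
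\[
\norm{S_i}^2\le T:=a^2+b^2+2\lambda\xi_i\,\langle S_{i-1},k(x_i,\cdot)\rangle.
\]
By Cauchy--Schwarz, $T$ lies in $[(a-b)^2,(a+b)^2]$. Both $a$ and the inner product are $\mathcal F_i$-measurable, so $\E[T\mid\mathcal F_i]=a^2+b^2$ is the midpoint of this interval. The function $\cosh\sqrt t=\sum_{m\ge0}t^m/(2m)!$ is increasing and convex on $[0,\infty)$. Bounding it by its chord over the interval, we get
\[
\E\big[\cosh\norm{S_i}\;\big|\;\mathcal F_i\big]
\le\frac{\cosh(a-b)+\cosh(a+b)}2
=\cosh\norm{S_{i-1}}\,\cosh b.
\]
Iterating gives $\E\cosh\norm{S_n}\le(\cosh b)^n\le e^{n\lambda^2c/2}$. For $t>0$, take $\lambda=t/c$. Markov's inequality and $\cosh u\ge e^u/2$ yield
\[
\Pr\big(|L_\K(q)-L^*_\K(q)|>t\big)\le2e^{n\lambda^2c/2-\lambda nt}=2e^{-nt^2/(2c)}.
\]
The right side equals $\delta$ at $t=\sqrt{2c\log(2/\delta)/n}$. Finally, $L^*_\K(q_*)=0$ because $\mathbf Rq_*=0$.
\end{proof}

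\section{More on the Finiteness of the Loss}\label{app:finite}

This example is not needed for the proofs. It shows that the convention of a finite loss cannot be dropped from Theorem~\ref{thm:main}(ii).

Take $\X=[0,1]$, with a single action, absorbing states, zero rewards and initial state $1$. Observe one transition, with $x_1=x_1'=0$. Then $J(q)=q(1)$ and $\ell_q(\omega)=(1-\gamma)q(0)\omega(0)$. Let $\HH$ be $C[0,1]$ with the $L^2$ norm, and let
\[
\Q=\{0\}\cup\{q\in C[0,1]:q(0)>0,\ q(1)\le1\}.
\]
This class is convex, and $q_0=0$ is strictly feasible. Every other member has infinite loss, because evaluation at $0$ is unbounded on $\HH$. Thus $\Jup=0$. On the other hand, taking $q(1)=1$ and $q(0)\downarrow0$ in Eq.~\eqref{eq:id} gives $\Fup(\omega)\ge1$ for every $\omega$.

\end{document}
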